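# A Short Analysis of Sparse Denoising with Large Random Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiple of one vector from a random frame can be denoised by projecting the observation onto the nearest frame line. Fletcher, Rangan and Goyal bounded the probability of choosing the wrong line, gave integral estimates for this probability and for the mean squared error (MSE), and showed that both estimates jump at a critical signal-to-noise ratio (SNR). This paper derives all of these results from one pointwise inequality and one reflection. The true quantities and their estimates become expectations on a single probability space, where they can be compared directly. The same argument gives explicit approximation errors and establishes the transition for the true error probability and MSE.

**Keywords:** coupling, critical SNR, isotropic random frames, sparse approximation, spherical codes

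## 1. INTRODUCTION

A natural way to denoise a structured signal is to return the nearest point having that structure. When the signal is a combination of $K$ vectors from a dictionary $\Phi=\{\varphi_j\}_{j=1}^M\subset\mathbb R^N$, this means projecting onto the nearest subspace spanned by $K$ dictionary vectors. The larger the dictionary, the more likely it is that a wrong subspace is nearest.

### 1.1. Denoising with a Random Frame

Fletcher, Rangan and Goyal [1] quantified this effect for isotropic random dictionaries and $K=1$. Their Theorem 3.3 bounds the probability $p_{\rm err}$ of selecting a wrong subspace and approximates it by an integral $\widehat p_{\rm err}$. Their Theorem 3.4 approximates the normalized MSE by an integral $\widehat E_{\rm MSE}$. Their Theorems 3.5 and 3.6 give the limits of these integrals.

We prove all four theorems without using any result of [1] or its companion [2]. The inequality and the limits are proved as stated. The two approximation claims carry no error term in [1], so we prove precise versions of them. The approximation errors are bounded uniformly in the SNR, and at fixed SNR they vanish as the problem grows, provided the critical SNR stays away from the actual one. We also show that this proviso cannot be dropped.

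### 1.2. Related Work

The proofs for [1] are given by Fletcher, Rangan, Goyal and Ramchandran [2], and we know of no other proof of these theorems. We keep their comparison of the true line with the nearest wrong line, their splitting of the noise, and their Weibull law for the nearest wrong line. The reading of the limits as concentration of two random variables should also be credited to them. Our account of [2] rests on the statements in [1] and on recollection; we have not compared the proofs line by line.

The underlying geometry is that of Shannon's random spherical codes [3]. For those codes, Müller [4] approximates the law of the best wrong correlation by bounding an incomplete beta function and truncating a logarithmic series. Zhang [5] proves an extreme-value limit for the largest absolute correlation. Zlatanov [6] obtains an $O(\mathrm{SNR}^{-1/2})$ approximation to the error probability in fixed dimension. Merhav, Guo and Shamai [7] find the related transition for the minimum-MSE estimator.

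Our individual tools are classical. Lemma 3.1 inserts a factor into an integrand, as in the usual bound on a Gaussian tail, and the coupling after it is the probability integral transform. The symmetry in Lemma 3.2 is familiar from random quantization; see Kipnis and Reeves [8].

### 1.3. Preview of Results and Outline

Let $\rho$ be the squared sine of the angle between the observation and the nearest wrong line. Three things keep the proof short.

(a) We bound the *logarithm* of the tail of $\rho$ directly, using only the concavity of a distribution function. No estimate of the incomplete beta function, expansion of the logarithm, or cutoff $G_{\max}$ is needed. The bound on $p_{\rm err}$ then takes one line.

(b) A reflection gives an *exact* formula for the MSE, with no neglected cross terms.

(c) The Weibull variable in the estimates is constructed as a function of $\rho$. A single bound on the disagreement of two events then controls both approximations, and a single application of the law of large numbers gives all the limits.

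Section 2 introduces coordinates for the noise. Section 3 contains the model, the two lemmas and the theorems.

## 2. PRELIMINARY COMPUTATIONS

Throughout, $N\ge4$, $M\ge2$ and $K=1$. The $\varphi_j$ are unit vectors, $x=\pm\sqrt N\varphi_1$, and $y=x+d$, where $d\sim\mathcal N(0,\sigma^2I_N)$ is independent of $(x,\Phi)$. The SNR is $\gamma=1/\sigma^2$. The estimate $\hat x_{\rm SA}$ is the projection of $y$ onto the nearest line $\mathbb R\varphi_j$.

Let $\rho_j$ be the squared sine of the angle between $y$ and $\varphi_j$, and let $\rho=\min_{j\ge2}\rho_j$. Ties have probability zero in the model below, so the event of a selection error is
$$A=\{\rho<\rho_1\}.$$

Write $\sigma Z$ for the coordinate of $d$ along $x$, and $\sigma R$ for the length of the remaining component. Then $Z\sim\mathcal N(0,1)$ and $R^2\sim\chi^2_{N-1}$ are independent. Put
$$U=\frac{R^2}{N},\qquad V=\frac{R^2+Z^2}{N}=\frac{\gamma\|d\|^2}{N},$$
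so that $\mathbf E V=1$ and $\mathbf EV^2=1+2/N\le3/2$. We have
$$\rho_1=\frac{R^2}{R^2+(\sqrt{N\gamma}+Z)^2},\qquad\text{and we define}\qquad \tau=\frac{R^2}{R^2+N\gamma}=\frac{U}{U+\gamma}.\tag{1}$$
The squared distance from $x$ to the line $\mathbb Ry$ is $N\rho_1$, and it is at most $\|d\|^2$. Hence
$$\gamma\rho_1\le V,\qquad\text{and clearly}\qquad\gamma\tau\le U\le V.\tag{2}$$

## 3. ANALYSIS FOR ISOTROPIC RANDOM FRAMES

Section 3.1 states the model and the estimates. Section 3.2 places them on one probability space, Section 3.3 compares them, and Section 3.4 takes limits.

### 3.1. Model and Estimates

From now on the $\varphi_j$ are independent and uniform on the unit sphere, and the sign in $x$ is independent of them. The quantities of interest are
$$p_{\rm err}=\Pr(A),\qquad E_{\rm MSE}=\frac\gamma N\,\mathbf E\|x-\hat x_{\rm SA}\|^2.$$
With $\beta$ denoting the beta function, set
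$$r=\frac{N-1}2,\quad s=\frac12,\quad a=\frac{N-1}{N\gamma},\quad C=\left(\frac{M-1}{r\beta(r,s)}\right)^{1/r},\quad\gamma_{\rm crit}=C-1.$$
Define two densities on $(0,\infty)$:
$$f_r(u)=\frac{r^ru^{r-1}e^{-ru}}{\Gamma(r)},\qquad g_r(t)=rC^rt^{r-1}e^{-(Ct)^r}.$$
These correct evident misprints in (14) and (16) of [1], which as printed do not integrate to one. The independent variables $u=R^2/(N-1)$ and $v=Z^2$ have densities $f_r$ and $f_s$, and $au=U/\gamma$.

The estimates of [1] are
$$\widehat p_{\rm err}=1-\int_0^\infty f_r(u)\exp\left(-\Big(\frac{Cau}{1+au}\Big)^r\right)du,\tag{3}$$
$$\widehat E_{\rm MSE}=\frac1N+\int_0^\infty\!\!\int_0^\infty f_r(u)g_r(t)\,\gamma\big(au(1-t)+t\big)\,1_{\{t(1+au)<au\}}\,dt\,du.\tag{4}$$

### 3.2. An Inequality and a Reflection

**LEMMA 3.1.** *The variable $\rho$ is independent of $(x,d)$. The function $H(t)=-\log\Pr(\rho>t)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and*
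$$(Ct)^r<H(t)<\frac{(Ct)^r}{1-t}.\tag{5}$$

*Proof.* Given $(x,d)$, the variables $\sqrt{1-\rho_j}$, $j\ge2$, are independent. Each is distributed as the absolute value of one coordinate of a uniform unit vector, with density
$$q(z)=\frac{2(1-z^2)^{r-1}}{\beta(r,s)},\qquad0<z<1.$$
This law does not depend on $(x,d)$, which proves the independence. Let $S$ be its distribution function and let $c=\sqrt{1-t}$. Then
$$H(t)=-(M-1)\log S(c)=(M-1)\int_c^1\frac{q(z)}{S(z)}\,dz,\qquad (Ct)^r=(M-1)\int_c^1z\,q(z)\,dz.$$
The first formula shows that $H$ is an increasing bijection. Since $q$ decreases, $S$ is concave, so $z\le S(z)\le1$. Thus
$$z<\frac1{S(z)}<\frac z{c^2}\qquad(c<z<1).$$
Integrating against $(M-1)q$ gives (5). ∎

It follows that $W=H(\rho)$ is a standard exponential variable. Define
$$\hat\rho=W^{1/r}/C.$$
This variable is independent of $(x,d)$ and has density exactly $g_r$. By (5) and Jensen's inequality,
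$$\rho<\hat\rho<\frac{\rho}{(1-\rho)^{1/r}}\le\frac\rho{1-\rho},\qquad\mathbf E\rho\le\mathbf E\hat\rho\le\frac1C.\tag{6}$$
Because $au/(1+au)=\tau$, the definitions (3) and (4) now read
$$\widehat p_{\rm err}=\Pr(\hat A),\qquad\widehat E_{\rm MSE}=\frac1N+\mathbf E\big[\hat L\,1_{\hat A}\big],\tag{7}$$
where
$$\hat A=\{\hat\rho<\tau\},\qquad\hat L=U+\hat\rho(\gamma-U).$$
The true MSE has the same form.

**LEMMA 3.2.** *With $L=U+\rho(\gamma-V)$,*
$$E_{\rm MSE}=\frac1N+\mathbf E[L\,1_A].\tag{8}$$

*Proof.* Let $b$ be the projection of $y$ onto the nearest wrong line, so that $\langle b,y\rangle=\|b\|^2=(1-\rho)\|y\|^2$. Given $(x,d)$, apply to $\varphi_2,\dots,\varphi_M$ the reflection that fixes $y$ and negates $y^\perp$. It preserves their joint law and the value of $\rho$, and it negates the component of $b$ in $y^\perp$. Therefore $\mathbf E[b\mid x,d,\rho]=(1-\rho)y$, and
$$\mathbf E\big[\|x-b\|^2\mid x,d,\rho\big]=\|x\|^2+(1-\rho)\big(\|y\|^2-2\langle x,y\rangle\big)=\rho\|x\|^2+(1-\rho)\|d\|^2.$$
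The event $A$ is determined by $(x,d,\rho)$. On $A$, the conditional normalized error is thus $\gamma\rho+(1-\rho)V=Z^2/N+L$. Off $A$, the normalized error is $Z^2/N$. Taking expectations gives (8). ∎

By (2), the integrands in (7) and (8) satisfy
$$|L|\,1_A\le2V,\qquad|\hat L|\,1_{\hat A}\le2U\le2V.\tag{9}$$

### 3.3. Subspace Selection Error and MSE

**THEOREM 3.3.** *Let*
$$G(u,v)=\frac{au}{au+\big(1-\sigma\sqrt{v/N}\big)^2}.$$
*For all $N\ge4$, $M\ge2$ and $\gamma>0$,*
$$p_{\rm err}<1-\int_0^\infty\!\!\int_0^\infty f_r(u)f_s(v)\exp\left(-\frac{(CG(u,v))^r}{1-G(u,v)}\right)dv\,du\tag{10}$$
*and*
$$|p_{\rm err}-\widehat p_{\rm err}|\le\Pr(A\triangle\hat A)\le3C^{-1/2}.\tag{11}$$

The bound in [1] has an additional factor $1_{\{G\le G_{\max}\}}$ in the integrand. That factor cannot decrease the right side, so (10) implies their bound.

*Proof.* By (1) and $|\sqrt{N\gamma}+Z|\ge\big|\sqrt{N\gamma}-|Z|\big|$, we have $\rho_1\le G=G(u,v)$. Also $0<G<1$ almost surely. Lemma 3.1 gives
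$$1-p_{\rm err}=\mathbf E\,e^{-H(\rho_1)}\ge\mathbf E\,e^{-H(G)}>\mathbf E\exp\left(-\frac{(CG)^r}{1-G}\right),$$
which is (10).

The first inequality in (11) follows from (7). For the second, we pass from $A$ to $\hat A$ through $A_0=\{\rho<\tau\}$.

*Replacing $\rho_1$ by $\tau$.* With $\kappa=\sqrt{\rho/(1-\rho)}$, equation (1) gives
$$A=\{R>\kappa|\sqrt{N\gamma}+Z|\},\qquad A_0=\{R>\kappa\sqrt{N\gamma}\}.$$
The two thresholds differ by at most $\kappa|Z|$, and $R,Z,\rho$ are independent.

The density $h$ of $R$ is at most $2/\sqrt\pi$. Indeed, its mode is $m=\sqrt{N-2}$, and for $t\ge0$ the inequality $\log(1+z)\ge z-z^2/2$ gives
$$h(m+t)=h(m)(1+t/m)^{m^2}e^{-mt-t^2/2}\ge h(m)e^{-t^2}.$$
Integrating over $t\ge0$ yields $1\ge h(m)\sqrt\pi/2$.

Since $(2/\sqrt\pi)\,\mathbf E|Z|=2\sqrt2/\pi<1$, we obtain
$$\Pr(A\triangle A_0\mid\rho)\le\min(1,\kappa)\le\sqrt{2\rho}.$$
By (6) and Jensen's inequality, $\Pr(A\triangle A_0)\le\sqrt{2/C}$.

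*Replacing $\rho$ by $\hat\rho$.* By (6), $\hat A\subset A_0$. Put $w=(C\tau)^r$. Convexity gives $e^{-w}\le(1-\tau)e^{-w/(1-\tau)}+\tau$, so by (5),
$$\Pr(A_0\setminus\hat A\mid\tau)=e^{-w}-e^{-H(\tau)}\le\tau.$$
By Markov's inequality, the same probability is at most $\Pr(\hat\rho\ge\tau\mid\tau)\le1/(C\tau)$. It is therefore at most the geometric mean of these two bounds, which is $C^{-1/2}$. As $\sqrt2+1<3$, (11) follows. ∎

The same event controls the MSE.

**THEOREM 3.4.** *For all $N\ge4$, $M\ge2$ and $\gamma>0$,*
$$|E_{\rm MSE}-\widehat E_{\rm MSE}|\le6C^{-1/4}.\tag{12}$$

*Proof.* By (6), $0<\hat\rho-\rho\le\rho\hat\rho$. On $\hat A$ we have $\hat\rho(\gamma+U)<U$, and so
$$|L-\hat L|\le(\hat\rho-\rho)(\gamma+U)+\rho(V-U)\le\rho V.$$
Subtract (7) from (8), using this bound on $A\cap\hat A$ and (9) on $A\triangle\hat A$:
$$|E_{\rm MSE}-\widehat E_{\rm MSE}|\le\mathbf E[\rho V]+2\,\mathbf E[V1_{A\triangle\hat A}].$$
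By independence, the first term is $\mathbf E\rho\le\min(1,1/C)\le C^{-1/4}$. By the Cauchy–Schwarz inequality and (11), the second is at most $2\sqrt{9/2}\,C^{-1/4}<5C^{-1/4}$. ∎

### 3.4. Asymptotic Analysis

The next statement contains Theorems 3.5 and 3.6 of [1]. Those concern $\widehat p_{\rm err}$ and $\widehat E_{\rm MSE}$ along sequences with $\gamma_{\rm crit}$ constant.

**THEOREM 3.5.** *Fix $\gamma>0$. Let $N\to\infty$, with $M$ varying so that $\gamma_{\rm crit}$ tends to a finite limit $\gamma_*\ne\gamma$. Then*
$$\lim p_{\rm err}=\lim\widehat p_{\rm err}=1_{\{\gamma<\gamma_*\}},\qquad\lim E_{\rm MSE}=\lim\widehat E_{\rm MSE}=\frac{\gamma+\gamma_*}{1+\gamma_*}\,1_{\{\gamma<\gamma_*\}}.$$

*Proof.* Put $C_*=1+\gamma_*$. Since $\beta(r,s)\le\beta(1,s)=2$, we have $C^r\ge1/(2r)$, and so $C_*\ge1$. Limits of random variables below are in probability.

The law of $W$ is fixed, so $\hat\rho=W^{1/r}/C\to1/C_*$. Then $\rho\to1/C_*$ as well. Indeed, $\rho<\hat\rho$, and for fixed $0<t<1/C_*$, (6) gives
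$$\Pr(\rho\le t)\le\Pr\big(\hat\rho\le t(1-t)^{-1/r}\big)\to0.$$
By the law of large numbers, $U,V\to1$. Hence $\rho_1,\tau\to1/(1+\gamma)$ by (1).

Since $1+\gamma\ne C_*$, both $1_A$ and $1_{\hat A}$ tend to $1_{\{\gamma<\gamma_*\}}$. Both $L$ and $\hat L$ tend to
$$1+\frac{\gamma-1}{C_*}=\frac{\gamma+\gamma_*}{1+\gamma_*}.$$
By (9), $L1_A$ and $\hat L1_{\hat A}$ have bounded second moments, so they are uniformly integrable. We may therefore pass to the limit in $\Pr(A)$, (7) and (8). ∎

Together, the three theorems justify the estimates at every relative growth rate of $M$ and $N$.

**COROLLARY 3.6.** *Fix $\gamma,\epsilon>0$. As $N+M\to\infty$ subject to $|\gamma_{\rm crit}-\gamma|\ge\epsilon$,*
$$p_{\rm err}-\widehat p_{\rm err}\to0,\qquad E_{\rm MSE}-\widehat E_{\rm MSE}\to0.$$

*Proof.* It suffices to treat subsequences along which $C$ converges in $[0,\infty]$. If the limit is infinite, use (11) and (12). If it is finite, then $N\to\infty$, because $C\to\infty$ when $M\to\infty$ with $N$ bounded. Theorem 3.5 then applies. ∎

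**Remarks:**

(i) It is noted in [1] that the limits of the *estimates* hold for any fixed $K$. There $r=(N-K)/2$, $s=K/2$ and $a=(N-K)/(N\gamma)$, while $\binom MK$ replaces $M$ in $C$ and $K/N$ replaces $1/N$ in (4). Our proof covers this case. Take $u\sim f_r$ and an independent standard exponential $W$, and set $U=\gamma au$. Then (7) holds with $K/N$ in place of $1/N$. As before, $U\to1$ in mean square, $\hat\rho\to1/C_*$, and $|\hat L|1_{\hat A}\le2U$.

(ii) The separation in Corollary 3.6 cannot be omitted. Fix $\gamma$ and $t\ne0$, and choose $M$ so that $\gamma_{\rm crit}=\gamma(1+t/\sqrt N)+o(N^{-1/2})$. By (6), both $\rho$ and $\hat\rho$ equal $1/C+O_P(1/N)$. Expanding (1) gives
$$\hat A=\{\sqrt N(U-1)+t+o_P(1)>0\},\qquad A=\{\sqrt N(U-1)-2Z/\sqrt\gamma+t+o_P(1)>0\}.$$
The variable $\sqrt N(U-1)$ is independent of $Z$ and converges in law to $\mathcal N(0,2)$. Therefore
$$\widehat p_{\rm err}\to\Pr\big(Z<t/\sqrt2\big),\qquad p_{\rm err}\to\Pr\big(Z<t/\sqrt{2+4/\gamma}\big),$$
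and these limits differ. The second agrees with the known dispersion of the Gaussian channel [9].

## 4. COMMENTS AND CONCLUSIONS

The estimates of Fletcher, Rangan and Goyal arise from exact formulas by two substitutions in $A$ and $L$. The noise coordinate $Z$ is set to zero, and $\rho$ is replaced by $\hat\rho$. Once both sets of quantities are defined on one probability space, the bound, the approximations and the critical SNR follow from Lemmas 3.1 and 3.2.

The errors in (11) and (12) are absolute, and we have not optimized their constants or exponents. They are too crude to explain the close agreement in the low-dimensional simulations of [1]. As in [1], the results for the true error probability and MSE are for $K=1$. For larger $K$ the competing subspaces share dictionary vectors, and the independence used in Lemma 3.1 is lost.
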